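# Rethinking Axial RoPE: Inter-dimensional Interaction Is Worth Θ(log log n) Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary Position Embedding (RoPE) is usually extended to images by giving each spatial axis its own rotation planes, and many variants have been designed to couple the axes. However, a deep network could rebuild this interaction by itself, and the cost of doing so has been unknown. We determine the cost for a basic task: deciding at every pixel whether a marked pixel lies on the same diagonal within distance $n$. With sliding-window attention, one head with a valid RoPE of dimension four solves this task. With standard RoPE and polylogarithmically many heads, $\Theta(\log\log n)$ layers are necessary and sufficient for networks that tolerate small errors in their attention weights. The lower bound is unconditional and holds for all widths, frequencies and learned orthogonal changes of basis. For ordinary softmax Transformers in exact arithmetic, it gives an exponential gap in size or weight norm at every fixed depth. We prove a similar gap for global attention on arbitrary token sets.

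## 1 Introduction

RoPE [16] rotates queries and keys so that attention depends on positions only through their offset. Its standard 2D form, also called axial RoPE, produces a score that is a horizontal term plus a vertical term. Heo et al. [8] observed that this serves diagonal directions poorly and proposed mixed frequencies. Liu et al. [11] described valid RoPEs through bases of a maximal abelian subalgebra (MASA) of $\mathfrak{so}(d)$ and asked how to make the spatial dimensions interact. They, like Schenck et al. [15], learn an orthogonal change of basis $Q$. Van de Geijn et al. [5] later showed that $Q$ can be absorbed into the query and key matrices. Their experiments, and those of Li et al. [9], suggest that oblique frequencies help.

However, the arguments in these works concern a single attention score. They do not limit a network, in which softmax, feed-forward blocks and later layers all combine the two axes. Existing multi-layer bounds do not settle the matter either. The restriction argument of Hahn [6] is for hard attention. The obstruction of Luo et al. [12] affects all RoPEs equally. Chen, Peng and Wu [3] treat causal models, and show that comparable bounds for general bidirectional models would imply new circuit lower bounds. We know of no earlier separation of standard from mixed RoPE in deep networks. This leaves two questions. **Q1:** Does inter-dimensional interaction give a deep Transformer additional power? **Q2:** If so, how much depth replaces it?

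We answer both for the detection of marks along a diagonal. A non-axis-aligned basis of the standard MASA needs one head. The axis-aligned basis, with any $Q$ and with $H$ heads per layer, needs depth of order $1+\log(\log n/\log H)$. This is tight for $\log^{26}n\le H\le n$.

The lower bound exploits relativity, under which tokens with identical surroundings have identical states. We fix the image outside a sparser sublattice at each layer, so that every token depends on at most one free pixel. This schedule follows the parallel comparison adversary of Valiant [17], and the refinement of periods by primes follows Breslauer and Galil [1]. The new step is a masking lemma that controls every softmax distribution a standard RoPE can produce. The upper bound uses attention to route messages, as in [14], reads binary digits from dyadic frequencies, as in [2], and borrows color reduction from distributed computing [4, 10].

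## 2 Preliminaries

Logarithms are to base two, and distances in $\mathbb Z^2$ use the maximum norm.

### 2.1 Valid and Separable RoPE

Following [11], a 2D RoPE is $R_x=\exp(x_1B_1+x_2B_2)$ with commuting $B_1,B_2\in\mathfrak{so}(d)$. It satisfies *relativity*, $R_x^\top R_y=R_{y-x}$. It is *valid* if the generators are linearly independent and $x\mapsto R_x$ is injective on the positions in use.

We call a RoPE *separable* if $B_1B_2=0$. Standard RoPE is separable for every choice of frequencies, and so is $QR_xQ^\top$ for every orthogonal $Q$. Expanding the exponential of a separable RoPE gives
$$R_z=e^{z_1B_1}+e^{z_2B_2}-I .$$
For fixed vectors $q,k$ there are therefore positive functions $a_1,a_2$ with
$$\exp(q^\top R_zk)=a_1(z_1)\,a_2(z_2). \tag{1}$$

### 2.2 Transformers with RoPE

An *image* is a map $f:\mathbb Z^2\to\{0,1\}$, and a pixel $x$ is *marked* if $f(x)=1$. The initial state $h^0(x)$ depends only on $f(x)$. Each of $D\ge1$ layers has $H$ heads. A head has its own RoPE, maps $q,k,v$, and square sliding window [7, 13] of radius at most $w$. For $y$ in the window of $x$, it computes
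$$\alpha(x,y)\propto\exp\big(q(h(x))^\top R_{y-x}\,k(h(y))\big),\qquad o(x)=\sum_y\alpha(x,y)\,v(h(y)),$$
where $\sum_y\alpha(x,y)=1$. The next state is $\Phi(h(x),o_1(x),\dots,o_H(x))$. The output is the first coordinate of the last state. All dimensions and all maps $q,k,v,\Phi$ are arbitrary and may vary between layers. The Transformer is *separable* if all its RoPEs are.

Some stability assumption is needed, because one exact real number can encode a whole window. In a **$\tau$-run**, with $0<\tau\le1$, each vector $\alpha(x,\cdot)$ may be replaced by any probability vector on the window within $\ell^1$ distance $\tau$ of it. A network **$\tau$-computes** a Boolean target if, for every image and every $\tau$-run, its error at every pixel is below $1/2$.

Ordinary Transformers have such stability automatically. For $\Lambda\ge1$, call a Transformer **$\Lambda$-bounded** if:

- $q,k,v$ are $\Lambda$-Lipschitz and have Euclidean norm at most $\Lambda$;
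- $\Phi$ is $\Lambda$-Lipschitz for the maximum of the Euclidean norms of its arguments.

A usual pre-normalized Transformer satisfies this with $\Lambda$ polynomial in its dimensions, number of heads, weight norms and inverse normalization constant.

**Lemma 1.** *For a $\Lambda$-bounded Transformer and $\tau=(6\Lambda^4)^{-D}/7$, the output of every $\tau$-run differs from the exact output by less than $1/6$.*

*Proof.* Suppose all states have error at most $e$. Scores then have error at most $2\Lambda^2e$, so attention vectors have $\ell^1$ error at most $4\Lambda^2e+\tau$. Head outputs have error at most $5\Lambda^3e+\Lambda\tau$, and the next states have error at most $5\Lambda^4e+\Lambda^2\tau$. By induction, the final error is at most $(6\Lambda^4)^D\tau$. ∎

## 3 Characterization of the Depth Gap

In this section, we state the main results. They concern the task
$$\mathrm{Diag}_n(f)(x)=\max_{|j|\le n}f\big(x+(j,j)\big),\qquad n\ge2 .$$

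**Theorem 1 (One mixed head).** *One layer with one head, window radius $n$ and a valid RoPE of dimension $4$ can $\frac14$-compute $\mathrm{Diag}_n$. With dimension $O(\log n)$, the network can be made $O(\log n)$-bounded, with error at most $1/10$ in exact arithmetic.*

**Theorem 2 (Necessity).** *Let $w\ge n$. If a separable Transformer $\tau$-computes $\mathrm{Diag}_n$, then*
$$\Big(\frac{9H\log w}{\tau}\Big)^{225^D}>n .$$

**Theorem 3 (Sufficiency).** *Let $n$ be large and $\log^{26}n\le H\le n$. A Transformer with standard RoPE, $H$ heads per layer, window radius $O(n)$ and dimensions polynomial in $H$ can $\frac14$-compute $\mathrm{Diag}_n$ in depth $O(1+\log(\log n/\log H))$.*

**Corollary 1.**

1. *For $n,H$ as in Theorem 3 and $w=n^2$, the least depth of a separable Transformer that $\frac14$-computes $\mathrm{Diag}_n$ is*
$$\Theta\Big(1+\log\frac{\log n}{\log H}\Big).$$
2. *Let $w\ge n$. If a $\Lambda$-bounded separable Transformer computes $\mathrm{Diag}_n$ within $1/3$ in exact arithmetic, then $(2H\Lambda\log w)^{2250^D}>n$. In particular, $H\Lambda=n^{\Omega(1)}$ for fixed $D$ and polynomial $w$.*

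Part 1 combines Theorems 2 and 3. Part 2 follows from Lemma 1, Theorem 2 and the inequality
$$126\,H(6\Lambda^4)^D\le(2H\Lambda)^{10^D}. \tag{2}$$

*Proof of Theorem 1.* Choose $0<\theta\le\pi/(6n)$ with $\theta/\pi$ irrational, and set $\kappa=\ln(10(2n+1)^2)$. For a set $\Omega\ni\theta$ of frequencies, use the value $f(y)$ and the score
$$\beta\sum_{\omega\in\Omega}\cos\omega(z_1-z_2)+2\kappa f(y)\cos\theta(z_1+z_2),\qquad z=y-x .$$
This comes from a valid RoPE with $|\Omega|+1$ planes. For $\Omega=\{\theta\}$, its generators are
$$B_1=\theta\,\mathrm{diag}(J,J),\qquad B_2=\theta\,\mathrm{diag}(-J,J),\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
They span the same MASA as the standard generators.

Subtract the constant $\beta|\Omega|$ from all scores. Choose $\beta$ so that the first term is then at most $-3\kappa$ at every off-diagonal offset in the window. The last cosine lies in $[1/2,1]$. Hence marked diagonal keys score at least $\kappa$, and other marked keys score at most $-\kappa$. Unmarked keys score at most $0$, with equality when $y=x$.

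The output is thus within $1/10$ of $\mathrm{Diag}_n$, and a $\frac14$-run changes it by at most $1/8$.

For the second claim, add the frequencies $\pi2^{-j}$ with $0\le j\le\log(2n)$ to $\Omega$. At every off-diagonal offset in the window, one of the added cosines equals $-1$. So $\beta=3\kappa/2$ suffices. Splitting the coefficients evenly between query and key gives norms $O(\log n)$. ∎

## 4 The Limits of Standard RoPE

In this section, we prove Theorem 2, together with a finite version needed in Section 6. Let $A$ be $\mathbb Z$ or $\mathbb F_2^m$, and write $\delta(u)=u_1-u_2$ for $u\in A^2$. A *diagonal* is a level set of $\delta$.

A *product weight* is a finitely supported function $\mu(u)=a_1(u_1)a_2(u_2)$ with $a_1,a_2\ge0$. We write $\mu(E)$ for its sum over a set $E$.

A *product network* on $A^2$ is defined as in Section 2.2, with a more general attention rule. For each head and each pair of states, the unnormalized attention may be any product weight in the offset that is positive at $0$. By (1), separable Transformers are product networks.

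### 4.1 Masking a Sublattice

The next lemma chooses a sublattice $V'$ and a periodic pattern outside it. Apart from a few exceptional offsets, each given weight sees far more of either color of the pattern than it sees of $V'$.

**Lemma 2 (Masking).** *Let $U\le A$ have finite index, let $V=U^2$, and let $X\ge8$ be an integer. Consider at most $X$ product weights on $V$. If $A=\mathbb Z$, assume their supports lie in $[-\rho,\rho]^2$ with $\log(4\rho)\le X$. Then there exist:*

- *a subgroup $U'\le U$ of index at most $X^{56}$;*
- *a set $T\subset V$ containing $0$, whose elements are distinct modulo $V'=(U')^2$;*
- *a map $g:U/U'\to\{0,1\}$ with $g(0)=0$,*

*such that for each given weight $\mu$, each $z\in V$ and each $b\in\{0,1\}$,*
$$\mu\{u\notin T:\ z+u\in V'\}\le\frac1X\,\mu\{u:\ \delta(z+u)\notin U',\ g(\delta(z+u))=b\}. \tag{3}$$

*Proof.* Let $T$ consist of $0$ and the $2X^{12}$ heaviest points of each weight, taking the whole support if it is smaller. Then $|T|\le3X^{13}$. Weights supported in $T$ satisfy (3) trivially, so we ignore them.

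For each remaining $\mu$, let $t_0>0$ be its $2X^{12}$-th largest value and put $\bar\mu=\min(\mu,t_0)$. Thus $\bar\mu=\mu$ outside $T$.

**No diagonal is heavy.** Fix $0<t\le t_0$ and let $E=\{\mu\ge t\}$, so that $|E|\ge2X^{12}$. Suppose $E$ contains $r$ points of one diagonal. For two of them, $u$ and $u'$, the product form gives
$$\mu(u_1,u'_2)\,\mu(u'_1,u_2)=\mu(u)\mu(u')\ge t^2 .$$
So at least one of these two cross points lies in $E$. It is off the diagonal and determines the pair $\{u,u'\}$. Hence $|E|\ge r+\binom r2\ge r^2/2$, which gives $r\le X^{-6}|E|$.

Now integrate over $t$, using $\bar\mu=\int_0^{t_0}\mathbf 1[\mu\ge t]\,dt$. Let $\nu$ be the law of $\delta(u)$ under $\bar\mu/\bar\mu(V)$. We conclude that every atom of $\nu$ has mass at most $X^{-6}$.

**Choosing the subgroup.** If $A=\mathbb Z$, take $U'=pU$, where $p$ is uniform among the first $X^{28}$ primes. Then $p\le X^{56}$. A nonzero integer of absolute value at most $4\rho$ has at most $X$ prime divisors, so it lies in $U'$ with probability at most $X^{-27}$.

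If $A=\mathbb F_2^m$, let $U'$ be the common kernel of $\lceil27\log X\rceil$ independent uniform linear functionals on $U$. The same index and probability bounds hold.

Two points of $T$ agree modulo $V'$ with probability at most $\frac12|T|^2X^{-27}\le4.5/X$. Considering two independent samples from $\nu$ gives
$$\mathbb E\sum_{c\in U/U'}\nu(c)^2\le X^{-6}+X^{-27}\le2X^{-6}.$$
By Markov's inequality, this sum exceeds $X^{-4}$ for some weight with probability at most $2/X$. Since $6.5/X<1$, we can fix $U'$ so that neither event occurs. In particular, $\nu(c)\le X^{-2}$ for every coset $c$.

**Choosing the pattern.** Choose $g$ uniformly at random. For each weight and each $a\in U/U'$, Hoeffding's inequality gives
$$\Pr\Big[\Big|\sum_c\nu(c)g(a+c)-\tfrac12\Big|>\tfrac14\Big]\le2e^{-X^4/8}.$$
Since $2X^{57}e^{-X^4/8}<1$, some $g$ gives both colors mass at least $1/4$ for every weight and every $a$. Reset $g(0)=0$, which does not affect (3).

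The set on the right of (3) has weight at least $(1/4-X^{-2})\bar\mu(V)\ge\bar\mu(V)/8$. On the set on the left, $\mu=\bar\mu$ and $\delta(u)$ lies in one coset of $U'$. Its weight is therefore at most $X^{-2}\bar\mu(V)$. As $X\ge8$, this proves (3). ∎

### 4.2 Restricting the Image Layer by Layer

On $(\mathbb F_2^m)^2$, define $\mathrm{Diag}(f)(x)=\max_{a\in A}f(x+(a,a))$.

**Proposition 1.** *If a product network on $(\mathbb F_2^m)^2$ $\tau$-computes $\mathrm{Diag}$, then $(9H/\tau)^{225^D}>2^m$.*

*Proof of Theorem 2 and Proposition 1.* Put $Y=\lceil8H\tau^{-1}\log w\rceil$ if $A=\mathbb Z$, and $Y=\lceil8H/\tau\rceil$ otherwise. If the claimed bound fails, then $Y^{225^D}\le n$, or $Y^{225^D}\le2^m$, respectively.

A *restriction for layer $t$* consists of a subgroup $U\le A$, with $V=U^2$, and a partial image $\varphi:A^2\setminus V\to\{0,1\}$. It also assigns to each coset $c\in A^2/V$ a shift $s_c\in A^2$ and two states $\sigma_c(0),\sigma_c(1)$. We require:

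1. $\varphi(x)=0$ whenever $\delta(x)\in U$.
2. $c+s_c=V$ for every $c$, and $s_V=0$.
3. Every image $f$ extending $\varphi$ has a $\tau$-run of the first $t$ layers in which $h^t(x)=\sigma_c(f(x+s_c))$ for all $c$ and all $x\in c$.
4. The index $M=[A:U]$ is at most $Y^{(225^t-1)/4}$. If $A=\mathbb Z$, then also $\|s_c\|_\infty\le4^tw$.

For $t=0$, take $U=A$ and the input embedding. Suppose a restriction for layer $t<D$ is given.

**The weights.** Fix a head, cosets $c,c'$ and bits $b,b'$. For $u\in V$, let $\mu_{c,b,c',b'}(u)$ be the unnormalized attention from state $\sigma_c(b)$ to state $\sigma_{c'}(b')$ at offset $u+s_c-s_{c'}$. Over all heads, this gives $4HM^4$ product weights.

Apply Lemma 2 with $X=YM^4$. If $A=\mathbb Z$, we may take $\rho=3\cdot4^tw$. The hypothesis holds because $4^D\le w$, so that $\log(4\rho)\le\log(3w^2)\le Y$.

Extend $\varphi$ to $V\setminus V'$ by $\varphi(z)=g(\delta(z))$. Condition 1 holds for $U'$, since $g(0)=0$.

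**Pruning the attention.** Let $f$ extend the new partial image, and take the run supplied by Condition 3. For a query $x\in c$, put $z=x+s_c$ and $b=f(z)$. Each key in a coset $c'$ is uniquely of the form $y=z+u-s_{c'}$ with $u\in V$. With $b'=f(z+u)$, its state is $\sigma_{c'}(b')$ and its weight is $\mu_{c,b,c',b'}(u)$.

Delete every key for which $u\notin T$ and $z+u\in V'$. For each pair $(c',b')$, inequality (3) bounds the deleted weight by $1/X$ times the weight of retained keys with the same $(c',b')$. Renormalizing therefore changes the attention vector by at most $2/X\le\tau$ in $\ell^1$. Doing this for every head and query extends the $\tau$-run by one layer.

**One free pixel remains.** The coset of $x$ modulo $V'$ determines $c$ and the class of $z$ modulo $V'$. It thus determines which offsets are deleted and all values $f(z+u)$ with $z+u\notin V'$. It also determines the element $u_*\in T$ with $z+u_*\in V'$, which is unique if it exists.

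The bit $b=f(z)$ is already fixed unless $z\in V'$, and in that case $u_*=0$. Hence the new state of $x$ is a function of its coset modulo $V'$ and of the single bit $f(z+u_*)$.

Take $s_c+u_*$ as the new shift. It is $0$ for the coset $V'$, and for $A=\mathbb Z$ its norm is at most $4^{t+1}w$. If $u_*$ does not exist, the state is constant on the coset, and we take any shift satisfying Condition 2. For $A=\mathbb Z$, we choose it with entries smaller in absolute value than the new index.

The new index is at most
$$MX^{56}=Y^{56}M^{225}\le Y^{(225^{t+1}-1)/4},$$
which is at most $w$ when $A=\mathbb Z$. This establishes all four conditions for layer $t+1$.

**The contradiction.** After $D$ layers, Condition 4 gives a nonzero $a\in U$, with $|a|\le n$ if $A=\mathbb Z$. Extend $\varphi$ by zeros to obtain $f_0$, and obtain $f_1$ by also marking $(a,a)$. By Condition 1, the correct answers at the origin are $0$ and $1$. By Conditions 2 and 3, both images have a $\tau$-run that ends in state $\sigma_V(0)$ at the origin. One of these runs gives the wrong answer. ∎

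### 4.3 Discussion of the Lower Bound

The output at the origin involves only pixels within distance $Dw$. Theorem 2 therefore also holds for finite images of side $2Dw+1$.

The proof uses only the product form of the weights, so it covers added relative biases that are a horizontal term plus a vertical term. It also covers standard $N$-dimensional RoPE for every $N\ge2$. Indeed, on inputs that are constant along the other axes, summing over those axes leaves a product network on $\mathbb Z^2$.

## 5 Rebuilding Interaction with Depth

In this section, we prove Theorem 3. Pixels along each diagonal form blocks and share work within them. A block with $P$ workers is replaced by one with about $P^{7/6}$ workers in a constant number of layers.

### 5.1 Communication with Standard RoPE

Let $w=C_0n$ for a large absolute constant $C_0$. Each pixel runs $P_0=\lfloor\sqrt H\rfloor$ numbered *processors*, each with $O(\log n)$ bits of memory. Positions are always stored as offsets. Values are bit strings, and the update map rounds all head outputs.

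If one key has the strictly largest score, scaling the query gives it attention above $0.9$. Rounding then returns its value in every $\frac14$-run. Only finitely many states and offsets occur, so one scale suffices.

On each axis we use the frequencies $\pi2^{-j}$, down to some $\theta\in[\pi/(8w),\pi/(4w)]$. We also use a few unrotated coordinates. These can be replaced by sufficiently slow planes, because we rely on only finitely many strict inequalities.

Put $\psi(z)=\cos\theta z_1+\cos\theta z_2$. If the query chooses a displacement $e$ and the key chooses $e'$, two planes give the score $\psi(y+e'-x-e)$. In the ranges below, it equals its maximum $2$ exactly when $y+e'=x+e$.

**Lemma 3.** *Each of the following operations takes $O(1)$ layers of $H$ heads.*

- **Read.** *Each processor obtains the state of the pixel at an offset of its choice, of norm at most $w$.*
- **Collect.** *Each processor may post a labelled integer to a position within distance $w/2$. Each processor may also name a label and a position within distance $w/2$. It learns the largest integer posted there with that label, or that there is none.*
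- **Find.** *Suppose a flagged set $S$ never contains both $y$ and $y+(1,1)$. Then each pixel within distance $w/4$ of $S$ learns its offset to some point of $S$.*

*Proof.* **Read** uses the score $\psi(y-x-e)$, with one head per processor number.

**Collect** uses one head for each pair of reader and writer numbers. Let $\ell,\ell'$ be their labels and $e,e'$ their displacements. Take a large multiple of
$$\psi(y+e'-x-e)-(\ell-\ell')^2-\mathbf 1[\text{the writer is silent}].$$
Add an injective integer code of the pair (posted integer, $e'$), ordered first by the posted integer. Use this pair as the value.

If a matching writer exists, the one with the largest code wins. Otherwise the result is arbitrary. A Read at $x+e-e'$ checks whether the reported writer really matches, which distinguishes the two cases. The update map takes the maximum over writer numbers.

For **Find**, each pixel $y+(1,1)$ with $y\in S$ learns by a Read that it is the *shadow* of $y$. Flagged pixels use $e'=0$, shadows use $e'=-(1,1)$, and all other keys receive a large penalty. Queries use a fixed generic $e\in(0,1)^2$, for which $\psi(z-e)$ is injective on the integer points with $\|z\|_\infty\le w+1$.

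Since $2t^2/\pi^2\le1-\cos t\le t^2/2$ for $|t|\le\pi$, the best point $y_*\in S$ lies within $0.6w$ of $x$. So exactly two keys share the top score, namely $y_*$ and its shadow.

In head $(i,j)$, add a tiny positive multiple of
$$\sin\big(\pi2^{-j}(y_i-x_i+\tfrac12)\big)$$
to the scores of flagged keys only, and use the flag as the value. This sine is nonzero, and its sign determines the $j$-th two's-complement digit of $y_i-x_i$. The winner of the tie thus reveals that digit for $y_*$. Hence $O(\log n)$ heads recover $y_*-x$. ∎

### 5.2 Construction via Growing Blocks

All diagonals run the following procedure in parallel. We identify the pixels of a diagonal with the integers.

An *$L$-blocking* partitions a diagonal into intervals with lengths in $[L,2L)$. Each pixel knows its offset from the first pixel of its block, the *leader*. A block thus has $P=LP_0$ processors with known, distinct numbers. They pool their results by a Collect at the leader. Two Reads give a processor the state of the leader of any pixel at a chosen offset.

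**Searching.** Given a flagged set and a range $r\le LP/4$, each pixel can learn the following in $O(1)$ layers:

- the first and last flagged pixels of its block;
- the nearest flagged pixel on each side of its block, if it is within distance $r$ of the block.

Each leader first collects the extreme flagged pixels of its own block. The block with leader $a$ then assigns a processor to each probe $a+jL$ with $|j|\le r/L+4$. There are at most $P$ probes, and every block within distance $r$ contains one. The processors read the records of the probed leaders, and a Collect selects the nearest flagged pixel on each side.

**The stages.** Initially $L=1$, and $S$ is the set of marked pixels. Each stage has five steps, each taking $O(1)$ layers.

1. *Answer.* Search for marks with range $\min(n,LP/4)$. A pixel permanently answers $1$ if a reported position is within distance $n$ and a Read confirms that it is marked. If $LP\ge4n$, stop. Otherwise put $K=\lfloor P^{1/6}\rfloor$ and $L'=KL$. Note that $K\ge\log^2n$.

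2. *Thin.* Search for $S$ with range $L'$. Simultaneously delete each $y\in S$ for which $S$ meets $(y,y+L']$. The remaining points on any diagonal are more than $L'$ apart.

3. *Color.* Apply Find to $S$, and use the resulting offset as a color, coded as an integer below $(2w+1)^2$. Two pixels at distance $0<j\le L'$ on a diagonal get different colors. Otherwise the points they found would lie at distance $j$ on a common diagonal.

4. *Reduce the colors.* Call two leaders *neighbors* if they are at most $L'$ apart. A leader $a$ has at most $2K$ neighbors, all reached by the probes $a+jL$ with $|j|\le K$. Its color differences with them have $O(K\log n)$ prime divisors in total. There are $\Omega(K^2/\log K)$ primes up to $K^2$, so one of them divides none of these differences.

   Assign a processor to each pair of a probe and a prime $p\le K^2$. It posts an objection labelled $p$ if the probed leader is a neighbor whose color is congruent to that of $a$ modulo $p$. Two Collects find the least prime $p$ without objections. The new color of $a$ is the pair consisting of $p$ and its old color modulo $p$. There are at most $K^4$ new colors, and neighbors still have different colors.

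5. *Merge.* A leader becomes a *chief* if its new color is smaller than those of all its neighbors, which the same probes test. Chiefs are more than $L'$ apart. From any leader, repeatedly moving to a smaller neighbor reaches a chief within distance $K^4L'$. Consecutive chiefs are therefore at most $3K^5L\le LP/4$ apart.

   A search gives each pixel the two consecutive chiefs enclosing it. Cut the interval between them into blocks of length $L'$, with the last block absorbing the remainder. This is an $L'$-blocking, and the next stage uses $L'$ in place of $L$.

**Where the blocking is correct.** Find is guaranteed only near $S$. We therefore maintain a correct blocking within some distance $\rho$ of each point of $S$ along its diagonal, starting from $\rho=w/4$. Processors discard offsets that exceed the bounds of the current step. Apart from Find, Steps 2–5 then involve only pixels at distance $O(K^5L)$ on the same diagonal. So $\rho$ decreases by $O(LP)$ per stage.

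The product $LP$ at least doubles in each stage and is below $4n$ before the last one. The total decrease is thus $O(n)$. Step 1 has range $O(n)$ and does not change the blocking. For $C_0$ large, every step is consequently correct within distance $n$ of the current set $S$ along its diagonals. In particular, all thinning decisions are correct, as Step 3 requires.

**Correctness of the answer.** The confirming Read excludes false positives. We always have $2L\le n$, because $L'=KL<4n/K^5$. Thus a pixel in the correct region answers $1$ whenever it has a mark within the range of Step 1.

Let $y$ be the last mark at or before $x$, and suppose $x-y\le n$. If $y$ survives to the last stage, then $x$ answers $1$ there. Otherwise $y$ is deleted because of a mark in $(y,y+L']$. That mark lies after $x$, so $x-y<L'\le LP/4$, and $x$ answered $1$ in Step 1 of the same stage. A second, mirrored run handles marks after $x$.

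Finally, each stage replaces $P$ by $KP\ge P^{8/7}$, starting from $\lfloor\sqrt H\rfloor$. The number of stages is $O(1+\log(\log n/\log H))$. This proves Theorem 3. ∎

## 6 Global Attention

In this section, we remove the windows. Tokens occupy an arbitrary finite subset of $\mathbb Z^2$, each carries one bit, and every token attends to all tokens. Lemma 1 applies unchanged.

**Theorem 4.** *For every $m$ there is an $O(m)$-bounded Transformer with one layer, one head and a valid RoPE of dimension $2m+4$ that has the following property. Every $\Lambda$-bounded separable Transformer that approximates it within $1/5$ on all finite inputs satisfies*
$$(2H\Lambda)^{2250^D}>2^m .$$

*Proof.* Choose $\omega_1,\dots,\omega_m$ so that they and $2\pi$ are rationally independent. Put $\kappa=\ln(20\cdot4^m)$. Use the value $f(y)$ and the score
$$\kappa\sum_{j=1}^m\cos\big(\omega_j\,\delta(y-x)\big)+\kappa f(y).$$
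This takes $m$ rotating planes and one unrotated plane. One unused plane with phase $\omega_1x_1$ makes the RoPE valid on $\mathbb Z^2$.

**The token sets.** Given a separable approximation, let $\iota$ send an integer to its phases at $\omega_1,\dots,\omega_m$ and at all frequencies of that network. The closure $G$ of $\iota(\mathbb Z)$ is a compact group. By Kronecker's theorem, its projection $\lambda$ to the first $m$ phases is onto $(\mathbb R/2\pi\mathbb Z)^m$. Identify $\{0,\pi\}^m$ with $A=\mathbb F_2^m$, and let $\Gamma=\lambda^{-1}(A)$.

Every nonempty open subset of $G$ contains $\iota(j)$ for infinitely many $j$. We can thus choose finite sets $S_r\subset\mathbb Z$ whose images lie within $1/r$ of $\Gamma$ and whose empirical measures converge to the Haar measure of $\Gamma$.

Label each $j\in S_r$ by the element of $A$ nearest to $\lambda(\iota(j))$. The labels divide the token set $S_r^2$ into $4^m$ *cells* of asymptotically equal size. An image $f:A^2\to\{0,1\}$ defines an input that is constant on cells.

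In the limit $r\to\infty$, the first term of the mixed score is $m\kappa$ on cells in the same diagonal of $A^2$ as the query. It is at most $(m-2)\kappa$ on all other cells. As in Theorem 1, the output is within $1/10$ of $\mathrm{Diag}(f)$ for large $r$. By Lemma 1, every $\tau$-run of the separable network on this input has error below $1/2$, where $\tau=(6\Lambda^4)^{-D}/7$.

**The limiting network.** Fix a head and two states. Each factor $a_i$ in (1) extends to a positive continuous function on $G$. For labels $l,l'$, uniform continuity and the invariance of Haar measure give
$$\frac1{|S_r|}\sum_{j'\text{ with label }l'}a_i(j'-j)\longrightarrow\int_{\lambda^{-1}(l'-l)}a_i\;d\mathrm{Haar}_\Gamma ,$$
uniformly over $j\in S_r$ with label $l$. The products of these limits define a product network on $A^2$, with the original value and update maps.

Fix a $(\tau/2)$-run of this network. It involves finitely many states. For large $r$, we reproduce it on $S_r^2$ layer by layer, keeping states constant on cells. The attention masses of the cells are within $\tau/2$ in $\ell^1$ of their limits. Rescaling attention within cells therefore matches the given run at total cost at most $\tau$.

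Hence the limiting network $(\tau/2)$-computes $\mathrm{Diag}$. Proposition 1 gives $(18H/\tau)^{225^D}>2^m$, and (2) completes the proof. ∎

## 7 Conclusion and Limitations

Two bases of the same MASA can give Transformers of very different power. When $B_1B_2=0$, detecting marks along a diagonal takes $\Theta(\log\log n)$ layers with polylogarithmically many heads, regardless of any learned orthogonal transformation. Another basis solves the same task with one head. For this task, useful interaction comes from rotation planes that respond to both axes.

The results are asymptotic and concern worst-case representation rather than training. The constant $225$ is not optimized, and the bounds are numerically weak at current image sizes. Theorem 3 uses large scores, so tightness is proved for $\tau$-computation and not under small weight norms. The token sets in Theorem 4 are sparse and may be very large. Finally, our lower bounds require that tokens see no absolute reference. They do not apply to absolute embeddings, or to global attention on a dense image of fixed size, where the border or a class token may provide such a reference.
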